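# Greedy Kirchhoff Index Augmentation Can Need Almost Logarithmically Many Edges to Compete with Five

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kirchhoff index of a connected graph is the sum of its pairwise effective resistances. We consider minimizing it by adding $k$ edges to an unweighted $n$-vertex graph. Yalamanchili and Bhaskara (2026) gave algorithms whose number of added edges and approximation ratio depend only on $k$, and asked what can be guaranteed for the greedy heuristic. We show that greedy has no guarantee of this kind. For every $T\ge2$ and all sufficiently large $n$, there is a planar graph on which $T$ greedy edges are worse than the best *five* edges by a factor $\sqrt n/T^{O(T)}$, under every tie-breaking rule. We also prove a nearly matching upper bound. For each fixed $k\ge5$, the worst-case ratio of greedy with any fixed number of edges is therefore $\Theta(\sqrt n)$, and the number of edges it needs to guarantee a bounded ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. The previous lower bound was $\Omega(n^{1/10})$, for exactly $k$ greedy edges.

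## 1 INTRODUCTION

The Kirchhoff index $\mathcal K_G$ measures how well a network is connected on average. Reducing it by adding edges is a network design problem going back to [Ghosh et al., 2008], and it is NP-hard [Kooij and Achterberg, 2023]. The usual practical method is greedy: repeatedly insert the edge that lowers the index most [Summers et al., 2015, Predari et al., 2023].

[Yalamanchili and Bhaskara, 2026a] obtained provable guarantees by relaxing the budget. Their clustering algorithm comes within a factor $O(k)$ of the best $k$ edges using $2k$ edges, and a refinement comes within $4+\delta$ using $O(k\log(k/\delta))$ possibly parallel edges. In their experiments, however, plain greedy with $2k$ edges beats every other method tested, and they leave its analysis open. This suggests that the relaxed budget alone might explain their guarantees. Could one discard the clustering and simply run greedy for $2k$, $k\log k$, or even $2^k$ steps?

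We show that no number of steps depending only on $k$ suffices. For fixed $k\ge5$, we determine the required number up to a factor $O(\log\log n)$.

**Related work.** The closest result is by [Balic, 2026], who shows for every fixed $k\ge2$ that $k$ greedy edges can lose a factor $\Omega(n^{1/10})$. There, as in the standard bad example for greedy $k$-median, the first edge is wasted on a branching vertex and the remaining budget falls one edge short. That bound concerns runs of exactly $k$ steps. We share with it the use of pendant leaves as vertex weights and long paths as resistors, but we need greedy to err at every step.

[Achterberg and Kooij, 2026] show that the submodularity ratio of the problem can tend to zero, which rules out one method of analysis. [Yalamanchili and Bhaskara, 2026b] use column subset selection to obtain a constant factor with $O(k)$ edges, up to an additive $O(n^2)$. For column subset selection itself, [Altschuler et al., 2016] give vectors on which greedy picks many decoys although two columns suffice. Their candidates can be chosen freely, whereas here all vertex pairs are candidates and the graph dictates their geometry.

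### 1.1 Our Results and Techniques

Input graphs are simple, connected and unweighted, with $n\ge2$ vertices. Let $\mathrm{OPT}_k(G)$ be the least Kirchhoff index obtainable by adding at most $k$ missing edges. A *greedy run* is a sequence $G=G_0,G_1,\dots$ in which each step adds a missing edge that minimizes the resulting index. Ties are broken arbitrarily, and a complete graph is left unchanged.

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $T\ge2$ and $n\ge T^{2CT}$, there is a planar $n$-vertex graph $G$ on which every greedy run satisfies*
$$\mathcal K_{G_T}\ \ge\ \frac{\sqrt n}{T^{CT}}\cdot \mathrm{OPT}_5(G).$$
*This remains true if greedy may add parallel edges.*

On the same graphs, the clustering algorithm achieves a constant ratio with ten edges.

Our graphs have five heavy vertices and one lighter one, so five edges can tie all the weight together. Greedy instead always joins the most remote heavy vertex to an unweighted vertex near the others. This reproduces the configuration at a scale smaller by only a factor $\mathrm{poly}(T)$. The main difficulty is that the gain of an edge is convex as an endpoint slides along a path, which pushes greedy towards the weighted vertices. We overcome this with a ladder whose weak rungs slowly gain relative strength.

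The next result shows that the factor $\sqrt n$ is optimal, and that the exponent $T\log T$ is optimal up to its logarithm.

**Theorem 2.** *For every $G$, every $k\ge1$ and $T\ge0$, and every greedy run,*
$$\mathcal K_{G_T}\ \le\ \max\left\{72k,\ 32k^{3/2}\sqrt n\,e^{-T/(128k)}\right\}\cdot\mathrm{OPT}_k(G).$$

Since $\mathrm{OPT}_k\le\mathrm{OPT}_5$ for $k\ge5$, the two theorems give the following.

**Corollary 3.** *Fix $k\ge5$, and consider the worst case of $\mathcal K_{G_T}/\mathrm{OPT}_k(G)$ over $n$-vertex graphs as $n\to\infty$.*

1. *For every fixed $T\ge k$, it is $\Theta(\sqrt n)$, the same order as for adding no edges.*
2. *For fixed $\delta\in(0,1/2)$, it is at least $n^{1/2-\delta}$ whenever $2\le T\le \delta\ln n/(C\ln\ln n)$.*
3. *It is at most $72k$ once $T\ge64k\ln(kn)$.*

## 2 PRELIMINARIES

In a connected resistor network with Laplacian $\mathcal L$, let $R(u,v)$ be the effective resistance and $R(s)=\sum_vR(s,v)$. Resistance is a metric and does not increase when edges are added. The triangle inequality gives $\mathcal K\le nR(s)$ for every $s$. Also $\mathcal K=n\operatorname{Tr}\mathcal L^\dagger$.

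**Potentials.** Let $\phi_{uv}$ solve $\mathcal L\phi_{uv}=e_u-e_v$. It is unique up to an additive constant, and
$$\phi_{uv}(x)-\phi_{uv}(y)=\tfrac12\big(R(x,v)+R(y,u)-R(x,u)-R(y,v)\big).\tag{1}$$
By the triangle inequality,
$$|\phi_{uv}(x)-\phi_{uv}(y)|\le\min\{R(u,v),R(x,y)\}.\tag{2}$$
Consider the random walk that chooses edges in proportion to conductance. With the normalization $\phi_{uo}(o)=0$, we have [Doyle and Snell, 1984]
$$\phi_{uo}(x)=R(u,o)\cdot\Pr[\text{the walk from }x\text{ visits }u\text{ before }o].\tag{3}$$

**Adding and Contracting Edges.** By the Sherman–Morrison formula, adding a unit edge $\{u,v\}$ lowers the Kirchhoff index by
$$\mathrm{gain}(u,v)=\frac{\sum_{x<y}\big(\phi_{uv}(x)-\phi_{uv}(y)\big)^2}{1+R(u,v)}=\frac{n\|\mathcal L^\dagger(e_u-e_v)\|^2}{1+R(u,v)}.\tag{4}$$
Similarly, identifying $u$ with $v$ lowers $R(x,y)$ by $(\phi_{uv}(x)-\phi_{uv}(y))^2/R(u,v)$. By (2), contracting a unit edge thus lowers each resistance by at most 1.

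**Lemma 4** (Convexity Along Paths)**.** *In a connected unweighted graph, let $Q$ be a positive semidefinite quadratic form in the potential differences within a vertex set $Z$, and put $g(u,v)=Q(\phi_{uv})/(1+R(u,v))$. Let $P$ be a path of length $m$ from $u_0$ to $u_1$ whose interior vertices have degree two and lie outside $Z\cup\{v\}$. If $u$ is $\lambda m$ steps from $u_0$ along $P$, then*
$$g(u,v)\le(1-\lambda)g(u_0,v)+\lambda g(u_1,v).$$

The proof is in Appendix A.1.

## 3 A SELF-REPRODUCING NETWORK

We first analyze an idealized process, in which only six vertices carry weight and a new edge identifies its endpoints. Throughout Sections 3 and 4, $N$ is an integer exceeding a sufficiently large absolute constant, and all constants in $O(\cdot)$ are absolute. Given a scale $\Lambda>0$, set
$$\epsilon=N^{-4},\qquad\sigma=N^{-5},\qquad\eta=N^{-6},\qquad\mu=4\epsilon+4\sigma,$$
$$D_i=\Lambda N^{-2i},\qquad a_i=(i+1)\sigma .$$
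Note that $a_i\le\epsilon$ for $i<N$.

**Definition 5** (The Ladder)**.** *The network $\mathcal N$ has vertices $y_0,\dots,y_{N-1}$ and $o$. We use the aliases $y_{-2}=y_3$, $y_{-1}=y_4$ and $y_N=y_{N+1}=o$. Its edges are*

- *a **rail edge** $y_iy_{i+2}$ of resistance $D_i$, for $-2\le i<N$;*
- *a **rung** $y_iy_{i+1}$ of resistance $D_i/a_i$, for $0\le i<N$.*

The ladder is planar: it is a strip of triangles glued along $y_3y_4$ to a copy of $K_5$ minus an edge. We give weight 1 to each of $y_0,\dots,y_4$ and weight $\mu$ to $o$, and accordingly define
$$Q(f)=\sum_{0\le i<j\le4}\big(f(y_i)-f(y_j)\big)^2+\mu\sum_{i=0}^4\big(f(y_i)-f(o)\big)^2.$$

For $0\le t\le N-8$, obtain $\mathcal N_t$ from $\mathcal N$ by identifying $y_i$ with $y_j$ whenever $i,j\le t+4$ and $i\equiv j\pmod5$. For the rest of this section we fix $t$, work in $\mathcal N_t$, and write
$$z_j=y_{t+j},\qquad d_j=D_{t+j},\qquad\alpha_j=a_{t+j},\qquad r_j=R(z_j,o).$$
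The five unit weights now sit on $z_0,\dots,z_4$ in some order, and $z_{-2}=z_3$, $z_{-1}=z_4$. The *ideal gain* of a pair is
$$\gamma(u,v)=Q(\phi_{uv})/R(u,v),\qquad\gamma(u,u)=0.$$

**Proof Outline.** We show that $\{z_0,z_5\}$ has the largest ideal gain. Identifying this pair produces $\mathcal N_{t+1}$, so the process repeats.

To leading order, the best move joins the remote vertex $z_0$ to a median of $z_1,\dots,z_4$. Two of these lie on each rail, so $z_3,z_4,z_5,\dots,o$ are all tied. Terms of order $\epsilon$ favor $z_3$, and the weight at $o$ is chosen to cancel them. The decision then falls to terms of order $\sigma$, where the growth of the $a_i$ favors $z_5$. All errors are of the smaller order $\eta$.

Let $h_j(s)$ be the probability that the walk from $z_j$ visits $z_s$ before $o$, and let $h(s)=\sum_{j=1}^4h_j(s)$.

**Lemma 6.** *For $0\le j<N-t$ we have $r_j=(1+O(N^{-3}))d_j$. For $0\le j\le4$ and $0\le s\le7$, the probability $h_j(s)$ is $1-O(\epsilon)$ if $s-j$ is even and nonnegative, and $O(\epsilon)$ otherwise. Moreover, the following values are correct up to $O(\eta)$.*

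| $s$ | $h_1(s)$ | $h_2(s)$ | $h_3(s)$ | $h_4(s)$ | $h(s)$ |
|---|---|---|---|---|---|
| 0 | $0$ | $\epsilon$ | $0$ | $0$ | $\epsilon$ |
| 3 | $1-\alpha_1-\epsilon$ | $\alpha_2$ | $1$ | $0$ | $2-\epsilon+\sigma$ |
| 4 | $\alpha_1+\alpha_3+\epsilon$ | $1-\alpha_2$ | $\alpha_3$ | $1$ | $2+\epsilon-\sigma+2\alpha_3$ |
| 5 | $1-\alpha_1-\alpha_3-\epsilon$ | $\alpha_2+\alpha_4$ | $1-\alpha_3$ | $\alpha_4$ | $2-\epsilon+3\sigma$ |

*Proof.* Three steps are significant at $z_j$:

- the *forward* step to $z_{j+2}$, of conductance $1/d_j$;
- the *crossing* step to $z_{j+1}$, of conductance $\alpha_j/d_j$;
- the *backward* step to $z_{j-2}$, of conductance $\epsilon/d_j$.

The rung to $z_{j-1}$, if present, has conductance at most $\eta/d_j$. For $j\le4$, the edges inherited from $y_{t+j-5},y_{t+j-10},\dots$ have total conductance $O(N^{-10}/d_j)$. Hence the walk crosses with probability $\alpha_j+O(\eta)$, steps backward with probability $\epsilon+O(\eta)$, and takes any other non-forward step with probability $O(\eta)$.

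Stop the walk at $o$, and call each non-forward step a *deviation*. At most $N$ consecutive forward steps lead to $o$. So from any start, a deviation occurs with probability at most $3N\epsilon$, and two occur with probability at most $(3N\epsilon)^2=9\eta$.

The quantity $1/r_j$ is the total conductance at $z_j$ times the probability of reaching $o$ without returning to $z_j$. A return requires a deviation, so $r_j=(1+O(N\epsilon))d_j$.

To compute $h_j(s)$ up to $O(\eta)$, we need only consider walks with at most one deviation. A single deviation at $z_i$ with $i\ge10$ does not affect visits to $z_0,\dots,z_7$. Only $O(1)$ locations remain, which proves the $O(\epsilon)$ estimates and lets us ignore deviations other than crossing and backward steps.

For $i\in\{j,j+2,\dots\}$, the probability that the only deviation is a crossing at $z_i$ is $\alpha_i+O(\eta)$. For a backward step it is $\epsilon+O(\eta)$. Their effects are as follows.

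- After a crossing at $z_i$, the walk follows $z_{i+1},z_{i+3},\dots$.
- After a backward step at $z_1$, it follows $z_4,z_6,\dots$.
- After a backward step at $z_i$ with $i\ge2$, it visits $z_{i-2}$ and resumes its course.

These rules give the four middle columns. The last column follows from $\alpha_{i+1}-\alpha_i=\sigma$. □

**Lemma 7** (The Best Ideal Move)**.** *Every pair $\{u,v\}\ne\{z_0,z_5\}$ in $\mathcal N_t$, including those with $u=v$, satisfies*
$$\gamma(u,v)\le\gamma(z_0,z_5)-\sigma d_5.$$

*Proof.* Represent a function vanishing at $o$ by its values on $z_0,\dots,z_4$. On such functions the bilinear form of $Q$ is
$$Q(p,q)=(5+\mu)\sum_jp_jq_j-\Big(\sum_jp_j\Big)\Big(\sum_jq_j\Big).$$
Fix $1\le s<N-t$, and put $p_j=h_j(0)$ and $q_j=h_j(s)$. By (3), the pair $(z_0,o)$ has potential $r_0p$, so $\gamma(z_0,o)=r_0Q(p)$. The pair $(z_0,z_s)$ has potential $r_0p-r_sq$ and resistance $r_0-2r_sq_0+r_s$. Expanding gives
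$$\gamma(z_0,z_s)-\gamma(z_0,o)=\frac{r_0r_s}{R(z_0,z_s)}\,S_s=(1+O(N^{-2}))\,d_sS_s,\tag{5}$$
where
$$S_s=(2q_0-1)Q(p)-2Q(p,q)+\frac{r_s}{r_0}Q(q).$$

By Lemma 6, $p=(1,0,\epsilon,0,0)+O(\eta)$. Therefore
$$Q(p)=4+\mu-2\epsilon+O(\eta),$$
$$Q(p,q)=(4+\mu-\epsilon)q_0+5\epsilon q_2-(1+\epsilon)h(s)+O(\eta),$$
and so
$$S_s=2(1+\epsilon)h(s)-4-\mu+2\epsilon-2\epsilon q_0-10\epsilon q_2+O(\eta+N^{-2s}).$$
Substituting Lemma 6 and $\mu=4\epsilon+4\sigma$ yields
$$\begin{aligned}
S_1,\ S_2&=-2+O(N^{-2}),\\
S_3&=-2\sigma+O(\eta),\\
S_4&=-8\epsilon+4\alpha_3-6\sigma+O(\eta),\\
S_5&=2\sigma+O(\eta),\\
S_6,\ S_7&=O(\epsilon),\\
S_s&=O(1)\qquad(s\ge8).
\end{aligned}$$

Recall that $\alpha_3\le\epsilon$ and $\eta=\sigma/N$. The difference (5) is thus negative for $s\le4$, and equals $(2+O(1/N))\sigma d_5$ for $s=5$. For $s\ge6$ it is $O(\eta d_5)$, because $\epsilon d_6=d_8=\eta d_5$. This proves the claim for $\{z_0,o\}$ and for every $\{z_0,z_s\}$ with $s\ge1$, $s\neq5$.

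Every remaining pair has $R(u,v)=O(d_1)$. By (2), its ideal gain is at most $11R(u,v)=O(d_0/N^2)$, which is less than $\gamma(z_0,o)\ge3d_0$. □

## 4 LOWER BOUND FOR UNWEIGHTED GRAPHS

We now realize the ladder as an unweighted graph on which exact greedy follows the ideal process. This will prove Theorem 1.

**The Graph.** Suppose $\sqrt n\ge N^{5N}$. Choose a multiple $\Lambda$ of $N!\,N^{2N}$ with
$$\tfrac12\sqrt n\,N^{-2N}\le\Lambda\le\sqrt n\,N^{-2N}.\tag{6}$$
All edge resistances of $\mathcal N$ are then integers of size at least $N!$. Their sum $\ell$ satisfies $N^5\Lambda\le\ell\le2N^5\Lambda$, so $\ell^2\le n$. Let $M$ be the largest multiple of $N^5$ with $(5+\mu)M\le n-\ell$. Build $G$ as follows.

1. Replace each edge of $\mathcal N$ by a path whose length is its resistance. This uses at most $\ell$ vertices. We call the vertices of $\mathcal N$ *junctions*.
2. Attach $M$ leaves to each of $y_0,\dots,y_4$, and $\mu M$ leaves to $o$. We call these leaves *principal*.
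3. Attach further leaves to $o$ until there are $n$ vertices.

The graph is simple, connected and planar. At most $\ell+6N^5\le2\ell-2$ of its vertices are not principal leaves, and $M\ge n/6$.

Number the greedy steps from 0. A pair is *correct for step $t$* if it equals $\{y_i,y_{t+5}\}$ for some $0\le i\le t$ with $i\equiv t\pmod5$.

**Lemma 8.** *Let $0\le t\le N-8$, and let $H$ consist of $G$ together with one correct edge for each of the steps $0,\dots,t-1$. Then every vertex pair of maximum gain in $H$ is correct for step $t$, and is a missing edge of $H$.*

*Proof.* Correct pairs are missing edges, since no junction is adjacent to $y_{t+5}$ in $H$. Define $g(u,v)=Q(\phi_{uv})/(1+R(u,v))$ in $H$. Let $g^*$ be its maximum over correct pairs, and let $\Delta=\sigma D_{t+5}$. We bound $g$ on the three types of incorrect pairs, and then compare $g$ with the true gain.

*Pairs of junctions.* Contracting the $t$ added edges gives a network equivalent to $\mathcal N_t$ on the junctions. If $R$ and $R'$ are the resistances of a pair before and after contraction, then $0\le R-R'\le N$. By (1), a potential difference $x$ appearing in $Q(\phi_{uv})$ changes to some $x'$ with $|x-x'|\le N$. By (2), $|x|\le R$ and $|x'|\le R'$. If $R'>0$, then
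$$\left|\frac{x^2}{1+R}-\frac{x'^2}{R'}\right|\le\frac{|x^2-x'^2|}{1+R}+\frac{x'^2(1+R-R')}{R'(1+R)}\le3N+1.$$
If $R'=0$, then $x^2/(1+R)\le N$. Thus $g=\gamma+O(N)$ on pairs of junctions.

The correct pairs are exactly those that contract to $\{z_0,z_5\}$. Since $\Delta\ge N!/N^5$, Lemma 7 shows that every incorrect pair of junctions has
$$g(u,v)\le g^*-\Delta/2.$$
Taking $u=v$ also gives $g^*\ge\Delta/2$.

*Other pairs without leaves.* Let $v$ be a junction, and let $u$ be interior to a subdivided edge with ends $u_0,u_1$. No edge of $\mathcal N$ joins two vertices $y_i,y_j$ with $0\le i,j<N$ and $i\equiv j\pmod 5$. So at least one of $\{u_0,v\}$ and $\{u_1,v\}$ is incorrect. Both coefficients in Lemma 4 are at least $1/\ell$, which gives
$$g(u,v)\le g^*-\Delta/(2\ell).\tag{7}$$
If $u$ and $v$ are distinct interior vertices, apply Lemma 4 to the path containing $u$, cut at $v$ if $v$ lies on it. Each end is a junction or $v$ itself, and $g(v,v)=0$. So (7) holds here too.

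*Pairs with a leaf.* Replacing the leaves among two distinct vertices by their neighbors preserves $Q(\phi_{uv})$. It lowers the resistance by at least 1, to a value at most $\ell$. Hence
$$g(u,v)\le g^*\cdot\frac{\ell+1}{\ell+2}\le g^*-\frac{\Delta}{4\ell}.$$
Altogether, every incorrect pair has $g\le g^*-\Delta/(4\ell)$.

*The true gain.* Every principal leaf other than $u,v$ has the same potential as its neighbor. So the first numerator in (4) agrees term by term with $M^2Q(\phi_{uv})$, except on pairs containing $u$, $v$ or a vertex that is not a principal leaf. There are at most $2\ell n$ such pairs, and each contributes a discrepancy of at most $R(u,v)^2$ by (2). As $R(u,v)\le2\ell$,
$$|\mathrm{gain}(u,v)-M^2g(u,v)|\le4\ell^2n.$$

The best correct pair therefore beats every incorrect pair if $M^2\Delta/(4\ell)>8\ell^2n$. Since $M\ge n/6$, it suffices that $n\Delta>1152\,\ell^3$. This holds for large $N$, because (6) gives $n\Delta\ge N^{2N-5}\Lambda^3$ while $\ell^3\le8N^{15}\Lambda^3$. □

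*Proof of Theorem 1.* Take $N=T+N_0$ for a large absolute constant $N_0\ge8$. Choose $C$ so that $N^{5N}\le T^{CT}$ for all $T\ge2$. Then $n\ge T^{2CT}$ permits the construction above. By Lemma 8 and induction, the first $T$ greedy edges are correct, whether or not parallel edges are allowed.

Contracting these edges gives $\mathcal N_T$, where $R(z_0,z_1)\ge r_0-r_1\ge D_T/2$ by Lemma 6. So two of $y_0,\dots,y_4$ are at resistance at least $D_T/2$ in $G_T$. Summing over pairs of their leaves,
$$\mathcal K_{G_T}\ge M^2D_T/2\ge n^2D_T/72.$$

Now add the five edges $\{y_i,o\}$, $0\le i\le4$, to $G$ instead. Every leaf is within distance 2 of $o$, and each of the at most $\ell$ other vertices is within distance $\ell$. Thus
$$\mathrm{OPT}_5(G)\le n(2n+\ell^2)\le3n^2.$$
By (6), the ratio is at least
$$\frac{D_T}{216}\ge\frac{\sqrt n}{432\,N^{4N}}\ge\frac{\sqrt n}{N^{5N}}\ge\frac{\sqrt n}{T^{CT}}.\qquad\square$$

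## 5 A NEARLY MATCHING UPPER BOUND

To prove Theorem 2, we use the clustering of Yalamanchili and Bhaskara as an analytical tool.

**Lemma 9** ([Yalamanchili and Bhaskara, 2026a, Lemma 7])**.** *Let $G'$ be an optimal augmentation of $G$ with budget $k$, and let $s$ be a vertex. There is a set $U$ of at most $2k$ vertices such that every vertex $v$ satisfies*
$$\min\Big\{R_G(s,v),\ 1+\min_{c\in U}R_G(c,v)\Big\}\le(k+1)R_{G'}(s,v).$$

By averaging, choose $s$ with $R_{G'}(s)\le2\,\mathrm{OPT}_k/n$. Let $\rho(v)$ denote the left side above, and set $B=4k\,\mathrm{OPT}_k/n$. Then $\sum_v\rho(v)\le B$.

Partition the vertices according to the term attaining the minimum. This gives a set $V_0$ on which $\rho(v)=R_G(s,v)$, and at most $2k$ nonempty clusters $V_1,V_2,\dots$ with centers $c_i$, on which $\rho(v)=1+R_G(c_i,v)$.

**Lemma 10.** $\mathcal K_G\le8\sqrt{kn}\cdot nB$.

The proof is in Appendix A.2. The next lemma shows that greedy closes this gap geometrically.

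**Lemma 11.** *Let $H$ be a simple graph obtained by adding edges to $G$. If $\mathcal K_H\ge18nB$, then some missing edge of $H$ has gain at least $\mathcal K_H/(128k)$.*

*Proof.* Write $A=\mathcal L_H^\dagger$ and $\tau=\operatorname{Tr}A=\mathcal K_H/n\ge18B$.

*Case 1: $B\ge n/2$.* Adding the at most $k$ optimal edges to $H$ brings the trace down to at most $\mathrm{OPT}_k/n\le\tau/2$. By interlacing, the $k$ largest eigenvalues of $A$ sum to at least $\tau/2$. Hence $\operatorname{Tr}A^2\ge\tau^2/(4k)$. Since $\tau\ge n$, we also have $\operatorname{Tr}A^2\ge\tau^2/n\ge\tau$. Summing over the missing edges,
$$\sum\|A(e_u-e_v)\|^2=n\operatorname{Tr}A^2-\tau\ge\frac{n\tau^2}{8k},\qquad\sum\big(1+R_H(u,v)\big)\le\frac{n^2}2+n\tau\le2n\tau.$$
By (4), some missing edge has gain at least $n\tau/(16k)$.

*Case 2: $B<n/2$.* For $i\ge1$, let $b_i\ge1$ be the average of $\rho$ on $V_i$, and let $R_i=R_H(s,c_i)$. Then
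$$\tau\le R_H(s)\le B+\sum_{i\ge1}|V_i|R_i.$$
Clusters with $R_i<4(B/n+b_i)$ contribute at most $8B$ to the sum. So some $i$ satisfies
$$R_i\ge4(B/n+b_i)\qquad\text{and}\qquad|V_i|R_i\ge\frac{\tau-9B}{2k}\ge\frac{\tau}{4k}.$$
As $R_i\ge4$, the pair $\{s,c_i\}$ is a missing edge.

At least $n/2$ vertices have $\rho\le2B/n$. They lie in $V_0$, because $2B/n<1$. At least $|V_i|/2$ vertices of $V_i$ have $\rho\le2b_i$. By (2), the values of $\phi_{sc_i}$ at a vertex of the first kind and a vertex of the second kind differ by at least $R_i-2B/n-2b_i\ge R_i/2$. Thus
$$\mathrm{gain}(s,c_i)\ge\frac n2\cdot\frac{|V_i|}2\cdot\frac{R_i^2/4}{2R_i}\ge\frac{n\tau}{128k}.\qquad\square$$

*Proof of Theorem 2.* The index never increases, so Lemma 11 gives
$$\mathcal K_{G_T}\le\max\{18nB,\ e^{-T/(128k)}\mathcal K_G\}.$$
Apply Lemma 10 and substitute $nB=4k\,\mathrm{OPT}_k$. □

## 6 CONCLUSION

The bi-criteria guarantees obtained from clustering cannot be recovered by giving greedy a larger budget that depends only on $k$. For fixed $k\ge5$, greedy needs $(\log n)^{1-o(1)}$ edges in the worst case to reach a bounded ratio, and $O(\log n)$ edges suffice. Our graphs are very large and finely balanced, so they do not conflict with the good performance observed in practice. We leave open the remaining $\log\log n$ factor, and whether Theorem 1 holds against two, three or four optimal edges.

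**References**

[Achterberg and Kooij, 2026] Achterberg, M. A. and Kooij, R. E. On the non-submodularity of the problem of adding links to minimize the effective graph resistance. *Journal of Graph Algorithms and Applications*, 30(1):109–132.

[Altschuler et al., 2016] Altschuler, J., Bhaskara, A., Fu, G., Mirrokni, V., Rostamizadeh, A., and Zadimoghaddam, M. Greedy column subset selection: New bounds and distributed algorithms. In *ICML*.

[Balic, 2026] Balic, N. Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. arXiv:2612.14559.

[Doyle and Snell, 1984] Doyle, P. G. and Snell, J. L. *Random Walks and Electric Networks*. Mathematical Association of America.

[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. Minimizing effective resistance of a graph. *SIAM Review*, 50(1):37–66.

[Kooij and Achterberg, 2023] Kooij, R. E. and Achterberg, M. A. Minimizing the effective graph resistance by adding links is NP-hard. *Operations Research Letters*, 51(6):601–604.

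[Predari et al., 2023] Predari, M., Berner, L., Kooij, R., and Meyerhenke, H. Greedy optimization of resistance-based graph robustness with global and local edge insertions. *Social Network Analysis and Mining*, 13(1):130.

[Summers et al., 2015] Summers, T., Shames, I., Lygeros, J., and Dörfler, F. Topology design for optimal network coherence. In *European Control Conference*.

[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. Clustering-based edge augmentation for minimizing the Kirchhoff index. In *AISTATS*, PMLR 300.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 4

*Proof.* Assume $0<\lambda<1$. Let $\psi$ vanish outside the interior of $P$, equal $\lambda(1-\lambda)m$ at $u$, and be linear on both sides of $u$. Then $\mathcal L\psi=e_u-(1-\lambda)e_{u_0}-\lambda e_{u_1}$, so up to a constant,
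$$\phi_{uv}=(1-\lambda)\phi_{u_0v}+\lambda\phi_{u_1v}+\psi.$$
The term $\psi$ vanishes on $Z$ and does not affect $Q$. It also vanishes at $u_0,u_1,v$, so it is $\mathcal L$-orthogonal to the other two terms. Expanding $R(u,v)=\phi_{uv}^\top\mathcal L\phi_{uv}$ gives
$$R(u,v)=(1-\lambda)R(u_0,v)+\lambda R(u_1,v)+\lambda(1-\lambda)\big(m-R(u_0,u_1)\big).$$
The last term is nonnegative. The lemma follows because $(f,r)\mapsto Q(f)/(1+r)$ is jointly convex and nonincreasing in $r\ge0$. □

### A.2 Proof of Lemma 10

*Proof.* Let $\Gamma\le n$ be the largest effective resistance in $G$. Since $\rho\ge1$ outside $V_0$, at most $\min\{n,B\}$ vertices lie outside $V_0$. Hence
$$R_G(s)\le B+\Gamma\min\{n,B\}.$$
As $\mathcal K_G\le nR_G(s)$, it suffices to show that $\Gamma\min\{n,B\}\le7\sqrt{kn}\,B$.

If $\Gamma<24k$, then $\Gamma\le\sqrt{24kn}$ and we are done.

Otherwise, let $\phi$ be the potential of a pair at resistance $\Gamma$, normalized to have minimum 0 and maximum $\Gamma$. By (2), it changes by at most 1 across an edge. So there are at least $\Gamma$ vertices whose potentials have distinct integer parts.

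Put $w=\Gamma/(24k)$. At most $(2k+1)(2w+2)\le\Gamma/2$ of these vertices have potential within $w$ of $\phi(s)$ or of some $\phi(c_i)$. By (2), each of the others has $\rho\ge w$. Therefore $B\ge\Gamma^2/(48k)$, and
$$\Gamma\min\{n,B\}\le\sqrt{48kB}\cdot\sqrt{nB}\le7\sqrt{kn}\,B.\qquad\square$$
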